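# NECESSARY AND SUFFICIENT CONDITIONS FOR THE STRONG CONSISTENCY OF THE BOOTSTRAP DISTRIBUTION OF A SAMPLE MOMENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that a bootstrap sample of size $m(n)\to\infty$ is drawn from $n$ independent copies of a real random variable $X$. If $EX^{2r}<\infty$, the bootstrap distribution of the $r$th sample moment is known to be strongly consistent. For every $X$ with $EX^{2r}=\infty$ and every sequence $m(n)\to\infty$, we give an explicit necessary and sufficient condition for the bootstrap distribution to approach, almost surely, in Kolmogorov distance and up to a shift, the distribution of the $r$th moment of a sample of size $m(n)$. No domain of attraction is assumed. For the usual centering at the sample moment, we give a necessary and sufficient condition for every such $X$ with $E|X|^r<\infty$, provided $m(n)$ is nondecreasing and $m(n)/n$ is nonincreasing up to a constant factor. Finally, for $0<\delta<r$, the bootstrap with the usual centering is strongly consistent for all $X$ with $E|X|^{r+\delta}<\infty$ if and only if $n/m(n)$ is at least of order $n^{(r-\delta)/(r+\delta)}$.

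**KEY WORDS AND PHRASES.** Bootstrap sample size, sample moment, infinite variance, almost sure bootstrap limit theorem.

**2020 AMS SUBJECT CLASSIFICATION CODES.** Primary 60F15; secondary 62G09, 60F05.

## 1. INTRODUCTION

Suppose that $X,X_1,X_2,\ldots$ are independent real random variables with a common distribution, defined on a complete probability space. Fix a positive integer $r$ and put $Y=X^r$, $Y_i=X_i^r$ and $S_n=Y_1+\cdots+Y_n$. Write $\mu_{n;r}=S_n/n$ for the $r$th sample moment, and $\mu_r=EY$ when this exists.

Let $m=m(n)$ be positive integers with $m(n)\to\infty$. Draw $m$ values with replacement from $X_1,\ldots,X_n$, and let $\mu^*_{n;r}$ be their $r$th moment. With $P^*$ denoting conditional probability given the data, set

$$D_n=\inf_z\sup_x\big|P^*(\mu^*_{n;r}-z\le x)-P(\mu_{m;r}\le x)\big| \tag{1.1}$$

and, when $E|Y|<\infty$,

$$\bar D_n=\sup_x\big|P^*(\mu^*_{n;r}-\mu_{n;r}\le x)-P(\mu_{m;r}-\mu_r\le x)\big|. \tag{1.2}$$

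The first distance allows any data dependent centering, and the second uses the centering of Efron [1]. If $Y$ is attracted to a stable law, then $D_n\to0$ almost surely is the almost sure bootstrap central limit theorem, with the norming constants of $S_m$. The problem is to find all distributions and all sizes $m(n)$ for which these distances tend to zero almost surely.

Athreya [2], Hu [3] and Csörgő and Wu [4] studied how $m(n)$ and the tail of $X$ must be related for $\mu^*_{n;r}$ itself to obey a strong law. For its distribution, Bickel and Freedman [5] proved that $\bar D_n\to0$ almost surely whenever $EY^2<\infty$. With infinite variance the choice of $m$ matters. For $m=n$, Athreya [6] found a random limit in the non-normal stable case, and Giné and Zinn [7] showed that an almost sure limit theorem with a fixed nondegenerate limit requires finite variance.

The closest earlier work is that of Arcones and Giné [8]. Within domains of attraction, they proved the almost sure theorem for regular sequences with $m\log\log n/n\to0$, and showed that this rate cannot be relaxed for non-normal limits. Limits in probability outside domains of attraction were studied by del Barrio, Janssen and Pauly [9]. Csörgő and Rosalsky [10] survey the subject. To our knowledge, no criterion covering general distributions has been given.

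Theorem 2.1 solves the problem for (1.1), for every distribution of infinite variance and every $m(n)\to\infty$. The answer depends on the distribution only through its winsorized second moment and the associated tail ratio. The rate $n/\log\log n$ turns out to be the worst case, and some distributions of infinite variance allow every $m=o(n)$. Theorem 2.2 solves the problem for (1.2), for all distributions with a mean and for regular sizes. Corollary 2.9 shows that the exponent $(r-\delta)/(r+\delta)$ appearing in [3] is the exact exponent for $n/m$ in (1.2) over the class $E|X|^{r+\delta}<\infty$, $0<\delta<r$.

## 2. RESULTS AND PROOFS

In view of [5], we assume $EY^2=\infty$ everywhere before Corollary 2.9. Put
$$L(x)=E\min(Y^2,x^2),\qquad s_0=2/P(Y\neq0).$$
The function $L(x)/x^2$ decreases continuously from $P(Y\ne0)$ to $0$, and it decreases strictly once it is below $P(Y\neq0)$. For real $s\ge s_0$ we may therefore define $a(s)$, $\ell(s)$ and $q(s)$ by

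$$a(s)^2=sL(a(s)),\qquad \ell(s)=L(a(s)),\qquad q(s)=sP(|Y|>a(s)).$$

The functions $a$ and $\ell$ are continuous and increase to infinity, and $0<q\le1$. Let

$$V_n(s)=\frac1{n\ell(s)}\sum_{i=1}^n\min\big(Y_i^2,a(s)^2\big),$$

so that $EV_n(s)=1$. Finally, let $I_k=\{n:2^{k-1}<n\le2^k\}$ and $M_k=\max_{n\in I_k}m(n)$. Finitely many undefined initial terms are omitted from all series.

**THEOREM 2.1.** *Let $EY^2=\infty$ and $m(n)\to\infty$. The following statements are equivalent.*

(i) *$D_n\to0$ almost surely.*

(ii) *$V_n(m(n))\to1$ almost surely.*

(iii) *For every $\varepsilon>0$,*
$$\sum_k\pi_k(\varepsilon)<\infty,\quad\text{where}\quad \pi_k(\varepsilon)=\sup_{s_0\le s\le\min(M_k,2^k)}\Big(\frac{q(s)}2\Big)^{\lceil\varepsilon2^k/s\rceil}, \tag{2.1}$$
*and in addition*
$$\limsup_{k\to\infty}\ \ell(M_k)/\ell(2^k)\le1. \tag{2.2}$$

Condition (2.2) is automatic if $m(n)\le n$.

**THEOREM 2.2.** *Let $E|Y|<\infty=EY^2$. Suppose that $m(n)$ is nondecreasing, tends to infinity, and satisfies $m(n')/n'\le Km(n)/n$ for some $K$ and all $n\le n'$. For $\varepsilon>0$ put*
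$$s_k=\varepsilon M_k,\quad b_k=a(s_k),\quad c_k=\frac{2^kb_k}{s_k},\quad v_k=\frac{2^k}{c_k^2}E[Y^2;\,b_k<|Y|\le c_k].$$
*Then $\bar D_n\to0$ almost surely if and only if the following hold for all sufficiently small $\varepsilon$:*

(a) $\sum_k2^kP(|Y|>c_k)<\infty$;

(b) $2^kc_k^{-1}E[Y;\,|Y|>c_k]\to0$;

(c) $\sum_k\exp(-\delta/v_k)<\infty$ *for every $\delta>0$, where $\exp(-\delta/0)=0$.*

The proofs require four lemmas. We write $N=2^k$. The distribution function of $Y$ is $F$, and the empirical distribution function of $Y_1,\ldots,Y_n$ is $F_n$. Thus $m\mu^*_{n;r}$ has conditional distribution $F_n^{*m}$, the $m$-fold convolution. The supremum norm is $\|\cdot\|$. Positive constants $C,c$ may depend on $F$ and on parameters that have been fixed.

We use Bernstein's inequality in the following form. If $A\ge1$ and $E|W|^j\le A\,j!\,\lambda^{1-j}$ for all integers $j\ge2$, then the average $\bar W_n$ of $n$ independent copies of $W$ satisfies
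$$P(|\bar W_n-EW|>\delta)\le2\exp\big(-n\lambda\delta^2/(6A)\big),\qquad 0<\delta\le1. \tag{2.3}$$

Put $\tilde L(x)=E\min((Y_1-Y_2)^2,x^2)$ and $Q_j(h)=\sup_xP(x\le S_j\le x+h)$.

**LEMMA 2.3.** For $s_0\le s\le t$ and $j\ge1$,
$$1-\ell(s)/\ell(t)\le(t/s)\,q(s), \tag{2.4}$$
$$Q_j(a(s))\le C\sqrt{s/j}. \tag{2.5}$$
Moreover, $\tilde L\le4L$ and $\liminf_{x\to\infty}\tilde L(x)/L(x)\ge2$.

PROOF. We have $\ell(t)-\ell(s)\le a(t)^2P(|Y|>a(s))=t\ell(t)q(s)/s$, which is (2.4). The bound $\tilde L\le4L$ follows from $(y-y')^2\le2y^2+2y'^2$.

For $b>1$, restrict the expectation defining $\tilde L$ to the event $\{|Y_2|\le b,\ |Y_1|>b^2\}$ and its mirror image. This gives
$$\tilde L(x)\ge2P(|Y|\le b)(1-1/b)^2\big(L(x)-b^4\big).$$
Let $x\to\infty$ and then $b\to\infty$ to obtain the lower limit. In particular, $\tilde L\ge cL$ on $[a(s_0),\infty)$. Esseen's inequality [11] states that $Q_j(h)\le Ch(j\tilde L(h))^{-1/2}$, and (2.5) follows. ∎

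**LEMMA 2.4.** For finite nonempty sets $I$, let $Z(I)\ge0$ be a measurable function of the unordered sample $(Y_i)_{i\in I}$. Suppose that $Z(I\cup J)\le Z(I)+Z(J)$ for disjoint $I,J$. Put $Z_n=Z(\{1,\ldots,n\})$. Then, for $k\ge3$,
$$P\Big(\max_{n\in I_k}Z_n>2\delta\Big)\le8\max_{N/8\le j\le N}P(Z_j>\delta).$$

PROOF. Let $\tau$ be the largest $n\in I_k$ with $Z_n>2\delta$, if there is one. The event $\{\tau=n\}$ is invariant under permutations of $Y_1,\ldots,Y_n$. Hence, for $N/8\le j\le n-N/8$,
$$P(\tau=n)\le P(\tau=n,\ Z_j>\delta)+P(\tau=n,\ Z_{n-j}>\delta).$$
There are more than $N/4$ such $j$. Sum over them, and then over $n$. ∎

The next proof combines Hoeffding's blocking device [12] with a decomposition according to ties, which is also used in [13].

**LEMMA 2.5.** Put $\Delta_n(M)=\max_{j\le M}\|F_n^{*j}-F^{*j}\|$. For each $\delta>0$ there are $C,c$ such that, for all $k$ and $M$,
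$$P\Big(\max_{n\in I_k}\Delta_n(M)>\delta\Big)\le Ce^{-cN/M}.$$

PROOF. Fix $j\le n$ and draw $j$ indices with replacement from $\{1,\ldots,n\}$. Let $w=(w_1,\ldots,w_d)$ list the multiplicities of the distinct indices in order of appearance. Then $F_n^{*j}=E_wU_w$, where $U_w(x)$ is the proportion of injections $\sigma:\{1,\ldots,d\}\to\{1,\ldots,n\}$ with $\sum w_iY_{\sigma(i)}\le x$.

Let $G_w$ be the distribution function of $\sum w_iY_i$. Averaging over permutations of the data represents $U_w$ as an average of empirical distribution functions, each based on $h=\lfloor n/j\rfloor$ independent observations from $G_w$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each differs from $G_w$ in norm by more than $x$ with probability at most $Ce^{-2hx^2}$. Hence the $L^p$ norm of $\|U_w-G_w\|$ is at most $C\sqrt{pj/n}$ for $p\ge1$.

We claim that
$$E_w\|G_w-F^{*j}\|\le C(j/n)^{1/3}. \tag{2.6}$$
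Put $t=\sum_{w_i\ge2}w_i$, $u=\sum_{w_i\ge2}w_i^2$ and $s=j(j/n)^{2/3}$. Then $t\le u$ and
$$E_wu\le2E_w\sum w_i(w_i-1)\le2j^2/n.$$
If $s<s_0$, the left side of (2.6) is at most the probability of a tie. This is at most $j^2/n\le s_0(j/n)^{1/3}$.

Suppose that $s\ge s_0$. The laws $G_w$ and $F^{*j}$ arise by adding to a variable with law $F^{*(j-t)}$ either $T=\sum_{w_i\ge2}w_iY_i$ or a sum $T'$ of $t$ further copies of $Y$, all terms being independent. Winsorize the copies of $Y$ in $T$ and $T'$ at $\pm a(s)$. This changes one of them with probability at most $2t/s$. Since the total weights agree, the winsorized difference has mean zero, and its variance is at most $2u\,a(s)^2/s$. Thus $P(|T-T'|>a(s))\le4u/s$, and
$$\|G_w-F^{*j}\|\le4u/s+Q_{j-t}(a(s)).$$
The event $t>j/2$ has probability at most $4j/n$. Taking expectations and using (2.5) proves (2.6).

Next we use the inequality
$$\|G_1*G_2-H_1*H_2\|\le\|G_1-H_1\|+\|G_2-H_2\|. \tag{2.7}$$
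By binary expansion, $\Delta_n(M)$ is at most the sum of $\|F_n^{*j}-F^{*j}\|$ over powers of two $j\le M$. For $M\le n$, its $L^p$ norm is therefore at most $C(M/n)^{1/3}+C\sqrt{pM/n}$. Markov's inequality with $p=cn/M$ gives
$$P(\Delta_n(M)>\delta/2)\le Ce^{-cn/M}$$
when $n/M$ is large. Enlarging $C$ covers the other cases.

Finally, the empirical distribution of a disjoint union is a convex combination of those of its parts. Expanding its convolution powers and using (2.7) shows that Lemma 2.4 applies to $\Delta_n(M)$. ∎

**LEMMA 2.6.** Under (iii), almost surely,
$$\max_{n\in I_k}\ \sup_{s_0\le s\le M_k}|V_n(s)-1|\to0.$$

PROOF. Fix $\delta\in(0,1)$. Put $A=2/q(s_0)$ and $\varepsilon=\delta^2/(192A)$. For large $k$, put
$$R=\min(M_k,\varepsilon N),\qquad \pi=\pi_k(\varepsilon),\qquad \lambda=\frac{\log(1/\pi)}{2\varepsilon N}.$$
For $s_0\le u\le R$ we have $\lceil\varepsilon N/u\rceil\le2\varepsilon N/u$, so $q(u)\le2e^{-\lambda u}$. In particular, $Ae^{-\lambda s_0}\ge1$.

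Let $s_0\le s\le R$ and $W=\min(Y^2,a(s)^2)/\ell(s)$. Then $EW=1$ and $W\le s$. For $s_0\le u<s$,
$$uP(W>u)\le uP\big(Y^2>u\ell(u)\big)=q(u).$$
For $u<s_0$ we have $uP(W>u)\le1$. Hence $uP(W>u)\le Ae^{-\lambda u}$ for all $u>0$, and integration gives $EW^j\le A\,j!\,\lambda^{1-j}$ for $j\ge2$. Also $EW^j\le s^{j-1}$.

Apply (2.3) once with $\lambda$ and once with $1/s$, and take the geometric mean of the bounds. For $n\ge N/8$ this yields
$$P(|V_n(s)-1|>\delta)\le2\pi e^{-2\varepsilon N/s}.$$
Sum over the grid consisting of $s_0$ and the points $R(1+\delta)^{-i}>s_0$, $i\ge0$. Since $V_n(s)/s$ is nonincreasing in $s$,
$$P\Big(\sup_{s_0\le s\le R}|V_n(s)-1|>3\delta\Big)\le C\pi.$$
By Lemma 2.4 and the Borel–Cantelli lemma, this supremum is almost surely at most $6\delta$ for all $n\in I_k$ and all large $k$.

It remains to treat $\varepsilon N<s\le M_k$. If this range is nonempty, then $q(\varepsilon N)\le2\pi$. Outside an event of probability at most $2\pi/\varepsilon$, we then have $\max_{i\le N}|Y_i|\le a(\varepsilon N)$, and so
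$$V_n(s)=V_n(\varepsilon N)\,\ell(\varepsilon N)/\ell(s).$$
By (2.4) and (2.2), $\ell(\varepsilon N)/\ell(M_k)\to1$ along these $k$. Since $\delta$ is arbitrary, the lemma follows. ∎

**PROOF OF THEOREM 2.1.**

*Step 1: (iii) implies (i) and (ii).* Lemma 2.6 gives (ii). For $0<\eta<1$, let
$$\mathcal N_\eta=\{n:\ \eta m(n)\ge s_0,\ \ \ell(\eta m(n))\le(1-\eta)\ell(m(n))\}.$$
When $I_k$ meets $\mathcal N_\eta$, let $M_k^\eta$ be the maximum of $m(n)$ on their intersection. By (2.4), $q(\eta M_k^\eta)\ge\eta^2$. By (2.2), $\eta M_k^\eta\le N$ for large $k$. Thus
$$\pi_k(\varepsilon)\ge(\eta^2/2)^{1+\varepsilon N/(\eta M_k^\eta)},$$
and consequently
$$\sum_{k:\,I_k\cap\mathcal N_\eta\ne\emptyset}\exp(-c2^k/M_k^\eta)<\infty\quad\text{for every }c>0. \tag{2.8}$$
Lemma 2.5 now shows that, almost surely, for every rational $\eta$,
$$\|F_n^{*m}-F^{*m}\|\to0\quad\text{along }\mathcal N_\eta. \tag{2.9}$$

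Call a subsequence *normal* if $\ell(\eta m)/\ell(m)\to1$ along it for every $\eta\in(0,1)$. Every subsequence has a further subsequence which either is normal or lies in some $\mathcal N_\eta$ with $\eta$ rational.

Fix an outcome for which (2.9), Lemma 2.6 and the Glivenko–Cantelli theorem hold, and consider a normal subsequence. Write $a=a(m)$, and let $G$ stand for either $F$ or $F_n$. Since $a(\eta m)^2\le\eta a^2$, Lemma 2.6 at $s=\eta m$ and $s=m$ gives
$$m\int\min(y^2/a^2,\eta)\,dG\to1\qquad(0<\eta\le1).$$
Comparing $\eta$ with $\eta/2$ shows that $mG\{y^2>\eta a^2\}\to0$. Hence, for any levels $b\le a$ with $b/a$ bounded away from zero,
$$\int_{|y|\le b}y^2\,dG\sim\ell(m).$$
For each fixed $x$,
$$\Big|\int_{|y|\le b}y\,dG\Big|\le x+\Big(G\{|y|>x\}\int_{|y|\le b}y^2\,dG\Big)^{1/2}.$$
Since $\ell(m)\to\infty$, the truncated mean is $o(\sqrt{\ell(m)})$. Lindeberg's theorem gives
$$\Big\|G^{*m}-\mathrm{Normal}\Big(m\int_{|y|\le b}y\,dG,\ a^2\Big)\Big\|\to0\qquad\text{for }G=F\text{ and }G=F_n. \tag{2.10}$$
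The two normal laws differ only by a shift. Together with (2.9), this proves (i).

*Step 2: a functional that is invariant under shifts.* Let $\gamma$ be the standard normal law, and let $\|\cdot\|_p$ denote the norm of $L^p(\gamma)$. For a scale $h>0$ and a distribution $G$, put
$$\psi_G(t)=m\iint\Big(1-\cos\frac{t(x-y)}h\Big)dG(x)\,dG(y),\qquad \Phi(G)=\int e^{-\psi_G}d\gamma.$$
By characteristic functions,
$$\iint e^{-(x-y)^2/(2h^2)}\,dG^{*m}(x)\,dG^{*m}(y)=\int(1-\psi_G/m)^m\,d\gamma.$$
The right side is within $1/m$ of $\Phi(G)$. The left side is invariant under shifts, and its kernel has total variation $2$ in each variable. Hence, for every $h$,
$$|\Phi(F_n)-\Phi(F)|\le4D_n+2/m. \tag{2.11}$$

The function $t\mapsto1-\cos ut$ has $L^1$ norm $1-e^{-u^2/2}\ge\frac13\min(u^2,1)$, and its $L^2$ norm is at most $2\min(u^2,1)$. By the inequalities of Minkowski and Paley–Zygmund, every nonnegative mixture $\psi$ of such functions satisfies
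$$\|\psi\|_2\le6\|\psi\|_1,\qquad \gamma\{\psi\ge\tfrac12\|\psi\|_1\}\ge\tfrac1{144}. \tag{2.12}$$

For the rest of the proof assume (i) or (ii). For each $k$, take $n\in I_k$ with $m=m(n)=M_k$.

*Step 3: necessity of (2.2).* If (2.2) fails, then $\ell(n)\le(1-2\eta)\ell(m)$ along a subsequence, for some $\eta\in(0,1/2)$. The event $\max_{i\le n}|Y_i|\le a(n)$ has probability at least $1/4$. Given this event, each $Y_i^2$ has mean at most $\ell(n)$. By Markov's inequality, the event
$$\frac1n\sum_{i\le n}Y_i^2\le(1-\eta)\ell(m) \tag{2.13}$$
has probability at least $\eta/4$. This contradicts (ii).

To contradict (i), take $\theta=\eta/20$ and $h^2=a(m)^2/\theta$. On (2.13) we have $\|\psi_{F_n}\|_1\le(1-\eta)\theta$, so $\Phi(F_n)\ge1-(1-\eta)\theta$. On the other hand, concavity and Lemma 2.3 give, for large $k$,
$$\|\psi_F\|_1\ge(1-e^{-\theta/2})\frac{\tilde L(a(m))}{L(a(m))}\ge\theta-\theta^2.$$
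Scale $\psi_F$ down so that its integral equals $\theta-\theta^2$. Then (2.12) and $e^{-x}\le1-x+x^2/2$ give $\Phi(F)\le1-\theta+19\theta^2$. Thus $\Phi(F_n)-\Phi(F)\ge\theta^2$ on (2.13), which contradicts (i) by (2.11).

*Step 4: inserting large observations.* We show that
$$\sum_k\big(q(s_k)/2\big)^{\lceil\varepsilon N/s_k\rceil}<\infty \tag{2.14}$$
whenever $s_0\le s_k\le\min(M_k,N)$ and $\ell(s_k)\ge\ell(M_k)/4$. We may assume $\varepsilon\le1$.

Write $s=s_k$ and $d=\lceil\varepsilon N/(4s)\rceil$. Then $s\to\infty$, $d\le2N/s=o(N)$, and
$$\frac{d\,a(s)^2}{n\,\ell(m)}\ge\frac\varepsilon{16}. \tag{2.15}$$
Choose a uniformly random set $J$ of $d$ integers in $(N/4,N/2]$. Replace $Y_i$, $i\in J$, by independent variables with the law of $Y$ given $|Y|>a(s)$. A prime will refer to this modified sample.

Suppose that (ii) holds. The removed observations contribute an amount with mean $d/n\to0$ to $V_n(m)$. By (2.15), the inserted ones contribute at least $\varepsilon/16$. So $P(V_n'(m)>1+\varepsilon/32)\to1$. In this case put $A_k=\{V_n(m)>1+\varepsilon/32\}$.

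Suppose instead that (i) holds, and take $h=a(m)$. Write
$$\psi_{F_n}=\psi_0+\rho,\qquad \psi_{F_n'}=\psi_0+\sigma,$$
where $\psi_0$ collects the pairs with both indices outside $J$. Since $\tilde L\le4L$,
$$E\|\psi_0\|_1\le4,\qquad E\|\rho\|_1\le8d/n\to0.$$
With probability tending to one, at least $n/2$ of the unchanged observations have modulus at most $a(s)/2$. Pairing them with the inserted observations gives
$$\|\sigma\|_1\ge\frac m{n^2}\cdot dn\cdot\frac{a(s)^2}{12\,a(m)^2}\ge\frac\varepsilon{192}.$$
With probability at least $7/8$ we also have $\|\psi_0\|_1\le32$. When both bounds hold, (2.12) and Markov's inequality show that the set $\{\sigma\ge\varepsilon/384,\ \psi_0\le10^4\}$ has $\gamma$-measure at least $1/288$. Therefore
$$\Phi(F_n)-\Phi(F_n')\ge\int e^{-\psi_0}(1-e^{-\sigma})\,d\gamma-\|\rho\|_1\ge c-\|\rho\|_1,$$
with $c>0$ independent of $k$. By (i) and (2.11), there is $\delta>0$ such that $P(D_n'>\delta)\ge7/8-o(1)$. In this case put $A_k=\{D_n>\delta\}$.

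In either case, almost surely only finitely many $A_k$ occur. We now compare the laws of the two samples. Let $B$ count the observations with index in $(N/4,N/2]$ and modulus greater than $a(s)$. The density of the modified sample with respect to the original one is
$$\binom Bd\binom{N/4}d^{-1}\Big(\frac s{q(s)}\Big)^d\le\Big(\frac{4Bs}{Nq(s)}\Big)^d.$$
On $\{B\le4N/s\}$ this is at most $(16/q(s))^d$. Also $B'\le B+d$ and $EB\le N/(4s)$, so $P(B'\le4N/s)\ge7/8$.

Let $\mathcal F_k=\sigma(Y_i:i\le N/4)$. Let $Z_k$ be the conditional probability, given $\mathcal F_k$, that the modified sample lies in $A_k\cap\{B\le4N/s\}$. Then $0\le Z_k\le1$, and $EZ_k\ge1/2$ for large $k$. The density does not involve the first $N/4$ observations, so
$$P(A_k\mid\mathcal F_k)\ge w_kZ_k,\qquad w_k=(q(s)/16)^d.$$

We have $A_k\in\mathcal F_{k+2}$. Lévy's conditional Borel–Cantelli lemma, applied to even and odd $k$ separately, gives $\sum w_kZ_k<\infty$ almost surely. Choose $T$ so that this sum is at most $T$ with probability at least $3/4$. Integrating over that event gives $\sum w_k\le4T$, the sum being over large $k$.

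Finally, $\lceil\varepsilon N/s\rceil\ge\max(d,4d-3)$. So the $k$th term of (2.14) is at most $8w_k$, and (2.14) is proved.

*Step 5: the remaining scales.* Put $R=\min(M_k,N)$. For large $k$ choose $u=u_k<R$ with $\ell(u)=\ell(R)/2$. By (2.2), $\ell(u)\ge\ell(M_k)/4$. Step 4 shows that the suprema in (2.1), restricted to $u\le s\le R$, are summable for every $\varepsilon$.

Apply (2.4) to consecutive points of $u,2u,4u,\ldots,R$. This gives $\sum_{2^ju<R}q(2^ju)\ge1/4$. Hence some $t=2^ju<R$ satisfies $q(t)\ge u/(8t)$. Since $\log(16y)\le3y$ for $y\ge1$,
$$\Big(\frac{q(t)}2\Big)^{\lceil\varepsilon N/t\rceil}\ge\Big(\frac u{16t}\Big)^{1+\varepsilon N/t}\ge\frac u{16N}e^{-3\varepsilon N/u}\ge\frac\varepsilon{16}e^{-4\varepsilon N/u}.$$
Thus $\sum_k\exp(-c2^k/u_k)<\infty$ for every $c>0$. For $s<u$, the expression in (2.1) is at most $2^{-\varepsilon N/u}$. This proves (2.1) and the theorem. ∎

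The proof of Theorem 2.2 uses two further inequalities for the partial sums $\Sigma_n$ of independent copies of a variable $\xi$. The first is due to Montgomery-Smith [14]:
$$P\Big(\max_{n\le N}|\Sigma_n|>x\Big)\le9P(|\Sigma_N|>x/30). \tag{2.16}$$
The second follows from the nonuniform Berry–Esseen bound [15]. If $E\xi=0$, $\sigma^2=NE\xi^2$ and $Z$ is standard normal, then
$$|P(\pm\Sigma_N>x)-P(\sigma Z>x)|\le CN\,E|\xi|^3/x^3,\qquad x>0. \tag{2.17}$$
The truncation argument with third moments used below is familiar from the law of the iterated logarithm; see [16].

**PROOF OF THEOREM 2.2.** Here $M_k=m(2^k)=O(2^k)$, and $M_k\le2Km(n)$ for $n\in I_k$. We consider only $\varepsilon$ so small that $s_k\le\min(N,m(n))$ for all $k$ and all $n\in I_k$. Then $b_k\le\min(c_k,a(m))$.

*Step 1: (a) implies (iii).* Since $c_k^2/2^k=2^k\ell(s_k)/s_k$, we have $c_j^2/c_k^2\le K2^{j-k}$ for $j\le k$. Split the sum below at the first $j$ with $c_j\ge|y|$. This gives
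$$\sum_k2^k\min(|y|^3/c_k^3,1)\le C+C\sum_k2^kI[|y|>c_k].$$
Hence (a) is equivalent to
$$\sum_k2^kE\min(|Y|^3/c_k^3,1)<\infty. \tag{2.18}$$
The $k$th term is at least $\tau_k=q(s_k)(s_k/2^k)^2$. So (a) implies $\sum\tau_k<\infty$.

For large $s\le M_k$, take the largest $j\le k$ with $s_j\le s$. Then $s\le Cs_j$ and $q(s)\le(s/s_j)q(s_j)$. For any $\varepsilon'>0$,
$$(q(s)/2)^{\lceil\varepsilon'N/s\rceil}\le q(s)2^{-\varepsilon'N/s}\le Cq(s_j)(s_j/N)^2=C\tau_j4^{j-k}.$$
Bounded values of $s$ contribute at most $e^{-cN}$. This proves (2.1).

If $M_k>N$, then $q(s_k)\le\tau_k/\varepsilon^2\to0$. So (2.4) gives $\ell(s_k)/\ell(M_k)\to1$ along such $k$, which proves (2.2).

Since $D_n\le\bar D_n$, Theorem 2.1 now allows us to assume (iii) in both directions of the proof.

*Step 2: reduction to a strong law.* For $n\in I_k$, put
$$T_n=\sum_{i\le n}\big(Y_iI[|Y_i|>b_k]-E[Y;|Y|>b_k]\big).$$
Fix a sequence of values of $\varepsilon$ tending to zero. We claim that, outside a null set, $\bar D_n\to0$ if and only if $T_n/c_k\to0$ for all these values. It suffices to check the two kinds of subsequence in Step 1 of the preceding proof. Note that $c_k\asymp nb_k/m$.

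Along a normal subsequence, $b_k/a(m)$ is bounded away from zero. By (2.10), the two centered sums are asymptotically normal with variance $a(m)^2$, and their centers differ by $mT_n/n$. The claim follows in this case.

Along $\mathcal N_\eta$, put $z_n=m(\mu_{n;r}-\mu_r)$. By (2.9),
$$\bar D_n=\sup_xP(x<S_m\le x+|z_n|)+o(1).$$
By (2.5), $Q_m(b_k)\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. In the other direction, with probability at least $4^{-1/\varepsilon}$ no summand of $S_m$ exceeds $b_k$ in modulus. Given this event, the variance of $S_m$ is at most $b_k^2/\varepsilon$. So for fixed $\varepsilon,\delta>0$, some half-open interval of length $\delta b_k$ has probability bounded away from zero. Hence $\bar D_n\to0$ if and only if $z_n/b_k\to0$ for every $\varepsilon$ in the sequence.

Write $nz_n/m=T_n+T_n'$, where $T_n'$ is the centered sum of the variables $Y_iI[|Y_i|\le b_k]$. Apply (2.3) to $W=s_kYI[|Y|\le b_k]/b_k$ with $\lambda=1/s_k$, and then use (2.16). We obtain
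$$P\Big(\max_{n\in I_k}|T_n'|>\delta c_k\Big)\le Ce^{-cN/s_k}.$$
By (2.8), $T_n'/c_k\to0$ almost surely along $\mathcal N_\eta$. This proves the claim.

*Step 3: the strong law.* Fix $\varepsilon$, and suppose that $T_n/c_k\to0$ almost surely. Let $T_N^\circ$ be formed from an independent copy of the data, and let $H_k$ be the part of $T_N-T_N^\circ$ with indices in $I_k$.

Condition on the first $N/2$ observations of both sequences. By symmetry of $H_k$, the event $|T_N-T_N^\circ|>\delta c_k$ has conditional probability at least $\frac12P(|H_k|>\delta c_k)$. By the conditional Borel–Cantelli lemma, these probabilities are summable. Since $T_N-T_N^\circ$ is the sum of two copies of $H_k$,
$$\sum_kP(|T_N-T_N^\circ|>\delta c_k)<\infty\quad\text{for every }\delta>0.$$
Each symmetrized summand exceeds $c_k$ in modulus with probability at least $\frac12P(|Y|>c_k)$. Lévy's inequality for the largest summand therefore gives (a). Since $T_N^\circ/c_k\to0$ in probability, we also obtain
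$$\sum_kP(|T_N|>\delta c_k)<\infty\quad\text{for every }\delta>0. \tag{2.19}$$
Conversely, (2.19) and (2.16) imply $T_n/c_k\to0$ almost surely.

It remains to show that, under (a), condition (2.19) is equivalent to (b) and (c). Outside events of summable probability,
$$T_N=\hat T_k-NE[Y;|Y|>c_k],$$
where $\hat T_k$ is the centered sum of $Y_iI[b_k<|Y_i|\le c_k]$, $i\le N$. Its variance $\sigma_k^2$ lies between $v_kc_k^2/2$ and $v_kc_k^2$, because $P(|Y|>b_k)\le1/2$. By (2.17) and (2.18), each of $P(\pm\hat T_k>\delta c_k)$ differs from $P(\sigma_kZ>\delta c_k)$ by a summable amount.

Thus (b) and (c) imply (2.19). Conversely, (2.19) makes the smaller of the two tails of $\hat T_k$ summable, whatever the sign of the constant term. This gives (c). Then $\hat T_k/c_k\to0$ in probability, and (b) follows. ∎

We now draw some consequences. Define
$$g(m)=\sup_{s_0\le s\le m}\frac{s}{\log(2/q(s))}.$$

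**COROLLARY 2.7.** Let $EY^2=\infty$ and $m(n)\to\infty$.

1. If $m(n)=o(n)$, then $D_n\to0$ almost surely if and only if $\sum_k\exp(-\varepsilon2^k/g(M_k))<\infty$ for every $\varepsilon>0$.
2. The condition that $\sum_k\exp(-\varepsilon2^k/M_k)<\infty$ for every $\varepsilon>0$ is always sufficient. It is also necessary if $\liminf_{s\to\infty}q(s)>0$. In particular, $m\log\log n/n\to0$ is always sufficient.
3. If $\liminf m(n)/n>0$, then $D_n\to0$ almost surely is impossible.

PROOF. If $m=o(n)$, then (2.2) holds, and for large $k$
$$e^{-2\varepsilon N/g(M_k)}\le\pi_k(\varepsilon)\le e^{-\varepsilon N/g(M_k)}.$$
This proves 1. The series condition in 2 forces $m=o(n)$, and $g(m)\le m/\log2$. If $\liminf q>0$, then (2.1) forces $m=o(n)$, and $g(m)\asymp m$. This proves 2.

In case 3, (2.1) would give $\sum_kq(\varepsilon2^k)<\infty$ for small $\varepsilon$. By (2.4), $\ell$ would then be bounded, which is false. ∎

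**COROLLARY 2.8.** Let $m(n)$ be as in Theorem 2.2. Suppose that $EY^2=\infty$ and that $L$ varies regularly with index $2-\alpha$, where $1<\alpha\le2$. (This regular variation holds if $Y$ is attracted to a stable law of index $\alpha$.) Then $\bar D_n\to0$ almost surely if and only if
$$\sum_nP\Big(|Y|>\frac{n\,a(m(n))}{m(n)}\Big)<\infty. \tag{2.20}$$

PROOF. The function $a$ varies regularly, so $c_k\asymp na(m(n))/m(n)$ on $I_k$. By (2.18), condition (a) is unaffected by constant factors in $c_k$. It is therefore equivalent to (2.20).

Assume (a). Step 1 of the proof of Theorem 2.2, part 3 of Corollary 2.7 and the regularity of $m$ give $m/n\to0$. Hence $R_k=c_k/b_k=2^k/s_k\to\infty$. With $\kappa=(\alpha-1)/2$, Potter's bounds give
$$v_k\le2^kL(c_k)/c_k^2\le CR_k^{-\kappa}.$$
Integrating $P(|Y|>x)\le L(x)/x^2$ gives $E[|Y|;|Y|>c_k]\le CL(c_k)/c_k$, and (b) follows. Finally,
$$e^{-\delta/v_k}\le Cv_k^{1+1/\kappa}\le Cv_k/R_k\le C2^kE\min(|Y|^3/c_k^3,1),$$
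so (c) follows from (2.18). ∎

**COROLLARY 2.9.** Let $0<\delta<r$, and let $m(n)\to\infty$ be arbitrary. Then $\bar D_n\to0$ almost surely for every $X$ with $E|X|^{r+\delta}<\infty$ if and only if
$$\liminf_{n\to\infty}\ \frac n{m(n)}\,n^{-(r-\delta)/(r+\delta)}>0.$$

PROOF. Put $\theta=1+\delta/r\in(1,2)$. The condition says that $m=O(n^{2-2/\theta})$.

Suppose that it holds. By [5] we may assume $EY^2=\infty$. Lemma 2.5 gives $\|F_n^{*m}-F^{*m}\|\to0$ almost surely. By the Marcinkiewicz–Zygmund strong law, almost surely
$$m(\mu_{n;r}-\mu_r)=o(mn^{1/\theta-1})=o(\sqrt m).$$
This is eventually smaller in modulus than $a(\varepsilon m)$, for every $\varepsilon>0$. Now (2.5) gives $\bar D_n\to0$.

Suppose that the condition fails. Put $x_0=0$ and $p_0=1/2$. Choose $n_1<n_2<\cdots$ inductively, with
$$m_j=m(n_j),\qquad p_j=1/\max(n_j,jm_j),\qquad x_j=(2^jp_j)^{-1/\theta},$$
so that $p_j\le p_{j-1}/2$, $x_j>x_{j-1}$ and $\sqrt{m_j}\,p_jx_j\ge jx_{j-1}$. This is possible because $\sqrt m\,n^{1/\theta-1}$ is unbounded and $m^{1/\theta-1/2}\to\infty$.

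Let $Y$ equal $x_j$ with probability $p_j$, $j\ge1$, and $0$ otherwise. Then $X=Y^{1/r}$ satisfies $E|X|^{r+\delta}=1$. Put $t_j=m_jp_jx_j/2$. Discarding the values at least $x_j$ and applying Chebyshev's inequality gives
$$P(S_{m_j}-m_jEY\le-t_j)\ge1-2/j-4/j^2.$$
With probability at least $e^{-2}-o(1)$, the first $n_j$ observations are all at most $x_{j-1}$. On this event, the centered bootstrap sum is at most $-t_j$ with conditional probability at most $4/j^2$. Hence $\bar D_n$ does not tend to zero, even in probability. ∎

**REMARKS.** The critical bootstrap size depends on both the tail and the centering. The following examples use Corollaries 2.7 and 2.8 together with $L(x)=\int_0^x2uP(|Y|>u)\,du$.

- If $P(|Y|>x)\sim x^{-\alpha}$ with $1<\alpha<2$, then $q\to1-\alpha/2$. For $D_n$, every $m=o(n/\log\log n)$ works and $m\asymp n/\log\log n$ fails. For $\bar D_n$, a nondecreasing $m\sim n/(\log n)^\beta$, $\beta>0$, works exactly when $\beta>1/(\alpha-1)$.
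- If $P(|Y|>x)\sim x^{-2}$, then $q(s)\sim1/\log s$. For $D_n$, every $m=o(n)$ works. For $\bar D_n$, a nondecreasing $m\sim n/(\log\log n)^\beta$, $\beta>0$, works exactly when $\beta>1$.
- If $P(|Y|>x)\sim x^{-2}\exp(\log x/\log\log x)$, then $q(s)\asymp1/\log\log s$. The critical order for $D_n$ is $n\log\log\log n/\log\log n$.

The equivalence of (i) and (ii) is in the spirit of Raikov's theorem, which relates asymptotic normality to a law of large numbers for squares. Here no limit law is needed. Series over dyadic blocks go back to Prokhorov's criteria for the strong law; see [15].

The target in (1.1) and (1.2) is the sampling distribution at size $m$. Outside domains of attraction it need not be a rescaling of the distribution at size $n$, as the St. Petersburg example in [9] illustrates. We have not obtained an explicit criterion for (1.2) for an individual distribution when $m(n)$ is irregular.

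The theorem of [3] is not used above, and the complete convergence asserted in its proof fails in part of the stated range. Take $r=1$, $0<\delta<1$ and $m=\lceil n^\beta\rceil$, with $(1-\delta)/(1+\delta)<\beta<1/(1+\delta)$. Let $X\ge0$ satisfy $EX^{1+\delta}<\infty=EX^{1/\beta}$. For each $T$, almost surely $X_i>Tm(2i)$ infinitely often. For such $i$ we have $P^*(\mu^*_{n;1}>T)\ge1/n$ whenever $i\le n\le2i$, so these probabilities are not summable. For necessary conditions in that problem, see [4].
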